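# Improper Learning of Deep Networks at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

### Recursive feature spaces and the trade-off between samples and time

**Abstract**

Improper learning of $\ell_1$-regularized neural networks is studied for arbitrary input dimension, width and data distribution. For every fixed depth and weight bound, networks with the logistic or tanh activation are shown to be learnable to excess risk $\epsilon$ from the optimal number $O(\epsilon^{-2})$ of examples, in time polynomial in the dimension and $1/\epsilon$. For rectifier networks of any fixed depth, $\exp\tilde O(s)$ examples and time $\exp\tilde O(1/(s\epsilon^2))$ suffice for every $1\le s\le 1/\epsilon$. Both results follow by replacing the Hilbert space of the recursive kernel method with an $L^p$ space of random features, where $p$ is close to one. Statistical query lower bounds are given.

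**Contents**

1. Introduction
2. Networks with Bounded Weights
3. Expressive Power of Recursive Feature Spaces
4. The Random Feature Method for Improper Learning
5. Discussion

## 1 Introduction

Two methods for learning neural networks with bounded weights come with guarantees. Empirical risk minimization over the networks needs few examples, but is computationally hard. The kernel method of Zhang, Lee and Jordan [21] solves a convex problem over a ball in a reproducing kernel Hilbert space (RKHS). That ball has to be very large, so the method needs many more examples.

De Mol [15] obtained both advantages in one case. With a wavelet kernel, rectifier networks with one hidden layer, one-dimensional input and weights bounded by $L$ are learned from $O(L^4/\epsilon^2)$ examples in polynomial time. He asked for extensions to several inputs and several layers, and observed that his kernel has no recursive property that would carry it from one layer to the next.

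We obtain a recursive property by giving up the Hilbert space. Consider functions $h(x)=\mathbb E[a(\omega)\psi(\omega,x)]$, where $\psi$ is a random feature and $a\in L^p$. For $p=2$ this is an RKHS, and for $p=1$ it is a convex hull of the kind used by Barron [1]. We construct features for which a layer can be added at little cost in norm, provided that $p$ is moved closer to one. The sample size depends polynomially on $1/(p-1)$, and only the running time depends on it exponentially. This gives the following results for networks with $k$ hidden layers.

* **Sigmoidal networks** are learned from $(CL\log L)^{2k+2}\log L/\epsilon^2$ examples, in time polynomial in $d$ and $1/\epsilon$ for fixed $k$ and $L$ (Theorem 4.2). Requiring polynomial time therefore costs nothing in the rate of convergence. For large $L$, no RKHS ball whose radius is independent of $\epsilon$ and $d$ can take the place of our class (Corollary 4.5).
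* **Rectifier networks** are learned with sample size $N$ and time $T$ along the curve $\log N\cdot\log T=\tilde O(\epsilon^{-2})$, at every fixed depth (Theorem 4.3). This holds for a whole class of Lipschitz activations. For that class the curve is optimal for statistical query learners, up to logarithmic factors (Theorem 4.4).

Section 2 defines the networks and reviews earlier work. The approximation results are proved in Section 3, and the learning results and lower bounds in Section 4.

## 2 Networks with Bounded Weights

### 2.1 Definitions

Inputs lie in the Euclidean unit ball $\mathcal X\subset\mathbb R^d$. For an activation function $\sigma$ and a bound $L\ge1$, put

$$
\mathcal N_{0,\sigma,L}=\{\langle w,x\rangle+b:\ \|w\|_2+|b|\le L\},
$$

$$
\mathcal N_{j+1,\sigma,L}=\Big\{b+\sum_i w_i\,\sigma(h_i):\ h_i\in\mathcal N_{j,\sigma,L},\ |b|+\sum_i|w_i|\le L\Big\}.
$$

The sums are finite but may have any length. Thus $\mathcal N_{k,\sigma,L}$ is the class of [15, 21], with additive constants allowed.

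Examples $(x,y)$ are drawn independently from an arbitrary distribution. The loss $\ell(\cdot,y)$ is convex and 1-Lipschitz, with $\mathbb E|\ell(0,y)|<\infty$, and the risk is $R(h)=\mathbb E\,\ell(h(x),y)$. An algorithm *learns* a class $\mathcal N$ if, with probability at least $1-\delta$, it returns a predictor $\hat h$ such that

$$R(\hat h)\le\inf_{f\in\mathcal N}R(f)+\epsilon .$$

The predictor need not be a network. We take $\epsilon,\delta\in(0,1/2)$. Time means the expected number of real arithmetic operations, where a Gaussian draw or an evaluation of an elementary function, the loss or its subgradient counts as one operation.

### 2.2 Activation functions

We call $\sigma$ *analytic sigmoidal* if there are $K,\alpha>0$ such that

$$\sigma'(z)=\int e^{i\xi z}v(\xi)\,d\xi,\qquad |v(\xi)|\le Ke^{-\alpha|\xi|}. \tag{1}$$

The logistic function has $v(\xi)=\xi/(2\sinh\pi\xi)$. Other examples are tanh, arctan and the error function.

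We call $\sigma:\mathbb R\to\mathbb R$ *admissible* if it is 1-Lipschitz and there is a complex measure $\nu$ such that

$$\sigma(z)=\int e^{i\xi z}\nu(d\xi),\qquad |\nu|(\mathbb R)\le1,\qquad |\nu|(\{|\xi|>u\})\le 2/u\quad(u>0). \tag{2}$$

This is a weak form of Barron's first moment condition. Define $\mathcal M_k$ like $\mathcal N_{k,\sigma,1}$, but let every node have its own admissible activation.

The functions $\cos(\tau z)/\tau$ with $\tau\ge1$ are admissible. So is the tent function $\max(0,1-|z-1|)$, for which $|\nu|$ has density $(1-\cos\xi)/(\pi\xi^2)$. The tent agrees on $[-1,1]$ with the rectifier $\sigma_r(z)=\max(0,z)$. When $L=1$ all node inputs lie in $[-1,1]$, so homogeneity gives

$$\mathcal N_{k,\sigma_r,L}\subset L^{k+1}\mathcal N_{k,\sigma_r,1}\subset L^{k+1}\mathcal M_k. \tag{3}$$

### 2.3 Historical overview

Shalev-Shwartz, Shamir and Sridharan [17] learned a single sigmoidal unit with a kernel. Zhang, Lee and Jordan [21] iterated that kernel. For the error function their sample bound is $O(\epsilon^{-2})$, with a constant that is an iterated exponential in $L$. For deep logistic networks their bounds are quasi-polynomial.

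Goel, Kanade, Klivans and Thaler [9] learn one hidden layer of logistic units with samples and time polynomial in $1/\epsilon$, of a degree that grows with $L$. For $k$ rectifier layers their method uses $\exp O(\epsilon^{-k})$ samples and time. Zhang, Lee, Wainwright and Jordan [22] use polynomially many samples and time $\exp\tilde O(\epsilon^{-2k-2})$.

Several ingredients of our proofs have precedents. Random features are due to Rahimi and Recht [23], and recursive versions appear in [7]. Their $L^p$ spaces are studied in [5, 6], and Proposition 4.1 is a routine statement of that kind. Unbiased estimation of an analytic function of a mean from few coin flips goes back to Nacu and Peres [16]. Writing $e^{ih}$ as an average of products of small rotations is a device from randomized Hamiltonian simulation [10, 20]. The telescoping in Section 3.4 follows multilevel Monte Carlo [8], which also underlies the quantum algorithms for nested expectations in [4, 19]. Our contribution is the inclusion of deep networks in these $L^p$ spaces and its consequences for learning.

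## 3 Expressive Power of Recursive Feature Spaces

### 3.1 Technical summary

We define random features $\psi(\omega,x)\in\{-1,1\}$ by recursion on a level $j$, with the convention $\operatorname{sign}0=1$.

At level $0$, $\omega$ is a standard Gaussian vector in $\mathbb R^{d+2}$ and

$$\psi(\omega,x)=\operatorname{sign}\langle\omega,\tilde x\rangle,\qquad \tilde x=2^{-1/2}\big(x,\,1,\,(1-\|x\|_2^2)^{1/2}\big).$$

At level $j+1$, draw an integer $n\ge0$ with probability $2^{-n-1}$. Then draw independently

* a uniform phase $\varphi\in\mathbb R/2\pi\mathbb Z$;
* level-$j$ parameters $\omega_1,\dots,\omega_n$;
* angles $\theta_1,\dots,\theta_n$ from $\Theta=\{1/2,1/4,1/8,\dots\}$, where the value $\theta$ has probability $\theta$.

These data form $\omega$, and

$$\psi(\omega,x)=\operatorname{sign}\cos\Big(\varphi+\sum_{t=1}^n\theta_t\,\psi(\omega_t,x)\Big).$$

Since $\mathbb En=1$, a level-$k$ feature is drawn and evaluated in expected time $O(k+d)$. Its distribution does not depend on $\sigma$, $L$ or $\epsilon$.

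Every level has a measure-preserving involution $\omega\mapsto\omega^*$ such that, for each $x$, $\psi(\omega^*,x)=-\psi(\omega,x)$ almost surely. It is $\omega\mapsto-\omega$ at level $0$ and $\varphi\mapsto\varphi+\pi$ at the other levels. In particular $\mathbb E\psi(\omega,x)=0$.

Throughout, $q\ge2$ and $1/p+1/q=1$. For $h:\mathcal X\to\mathbb R$ and $\omega$ of level $j$, define

$$\|h\|_{j,q}=\inf\big\{\|a\|_{L^p}:\ h(x)=\mathbb E[a(\omega)\psi(\omega,x)]\text{ for all }x\in\mathcal X\big\}.$$

A finite infimum is attained, by reflexivity of $L^p$. This norm dominates the supremum norm and is nonincreasing in $q$.

For a unit vector $\tilde x$ we have $\mathbb E[\langle\omega,u\rangle\operatorname{sign}\langle\omega,\tilde x\rangle]=\sqrt{2/\pi}\,\langle u,\tilde x\rangle$. Taking $a=\sqrt\pi\,\langle\omega,(w,b,0)\rangle$ therefore gives

$$\|\langle w,\cdot\rangle+b\|_{0,q}\le3(\|w\|_2+|b|). \tag{4}$$

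Our first result places sigmoidal networks exactly inside a ball whose radius does not depend on the depth.

**Theorem 3.1.** *For every analytic sigmoidal $\sigma$ there is a constant $C$ with the following property. For all $k\ge1$ and $L\ge2$ there is a $q\le(CL\log L)^{2k}\log L$ such that, in every dimension,*

$$\|f\|_{k,q}\le CL\log L\qquad\text{for all }f\in\mathcal N_{k,\sigma,L}.$$

For admissible activations we use approximation. We write $\Lambda$ for a quantity of the form $(2+\log(1/\epsilon))^{C_k}$, where $C_k$ depends only on $k$ and may change between occurrences.

**Theorem 3.2.** *Let $k\ge1$ and $\epsilon\in(0,1/2)$.*

*(i) There are at most $\Lambda$ pairs $(B_l,q_l)$, with $\sum_lB_l\sqrt{q_l}\le\Lambda$ and $q_l\le\Lambda/\epsilon^2$, such that every $f\in\mathcal M_k$ is uniformly within $\epsilon$ of a sum $\sum_lf_l$ with $\|f_l\|_{k,q_l}\le B_l$.*

*(ii) For every $s\in[1,1/\epsilon]$ there is a $q\le\Lambda/(s\epsilon)^2$ such that every $f\in\mathcal M_k$ is uniformly within $\epsilon$ of a function $h$ with $\|h\|_{k,q}\le e^{\Lambda s}$.*

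*These parameters do not depend on $d$.*

### 3.2 The recursive property

Between levels $j$ and $j+1$ we insert an algebra. Let $\zeta_t=(\theta_t,\omega_t)$ be independent pairs as above, with $\omega_t$ of level $j$. Consider the complex functions

$$F(x)=\sum_{n\ge0}\mathbb E\Big[a_n(\zeta_1,\dots,\zeta_n)\prod_{t=1}^ne^{i\theta_t\psi(\omega_t,x)}\Big],$$

and let $[F]_{j,q}$ be the infimum of $\sum_n2^{n/q}\|a_n\|_{L^p}$ over all such representations.

This norm dominates the supremum norm and is nonincreasing in $q$. It is the quotient norm of a Banach space by a closed subspace, and so it is complete. If $(a_n)$ represents $F$ and $(a'_n)$ represents $F'$, then $(\sum_{l+m=n}a_l\otimes a'_m)_n$ represents $FF'$. Hence

$$[FF']_{j,q}\le[F]_{j,q}[F']_{j,q},\qquad [1]_{j,q}=1.$$

We thus have a commutative Banach algebra. Integrals of its elements below are Bochner integrals of continuous integrands, and they agree with the pointwise integrals.

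**Lemma 3.3.** *For real functions $h$ and $F$,*

$$[h]_{j,q}\le5\|h\|_{j,q},\qquad \|F\|_{j+1,q}\le3[F]_{j,q}.$$

*Proof.* Let $a$ represent $h$. Since $\psi=\pm1$, we have $\psi=(e^{i\psi/2}-e^{-i\psi/2})/(2i\sin\frac12)$. In the algebra, $h$ is therefore represented by the single term

$$a_1(\theta,\omega)=2\cdot\mathbf 1\{\theta=\tfrac12\}\,\frac{a(\omega)-a(\omega^*)}{2i\sin\frac12}.$$

Its cost is at most $4^{1/q}\|a\|_{L^p}/\sin\frac12\le5\|a\|_{L^p}$.

Next let $(a_n)$ represent $F$. The Fourier series of the square wave gives

$$\mathbb E_\varphi[e^{-i\varphi}\operatorname{sign}\cos(\varphi+u)]=\tfrac2\pi e^{iu}.$$

So $F$ is represented at level $j+1$ by

$$a=\operatorname{Re}\big(\tfrac\pi2\,e^{-i\varphi}\,2^{n+1}a_n(\zeta_1,\dots,\zeta_n)\big).$$

Splitting according to the value of $n$, we find

$$\|a\|_{L^p}\le\tfrac\pi2\sum_n2^{(n+1)/q}\|a_n\|_{L^p}\le3\sum_n2^{n/q}\|a_n\|_{L^p}.\qquad\square$$

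The power series of the exponential gives $[e^{ih}]_{j,q}\le e^{5\|h\|_{j,q}}$. The next lemma is the main step. It makes the constant in the exponent as small as we wish, at the price of increasing $q$.

**Lemma 3.4.** *Let $\theta\in\Theta$, $r\ge\max(2,\log(2/\theta))$ and $q\ge3r/\theta^2$. Then every real $h$ satisfies*

$$[e^{ih}]_{j,q}\le\exp\big(2\theta\|h\|_{j,r}\big).$$

*Proof.* We may assume that $B=\|h\|_{j,r}$ is finite and positive. Let $r'$ be the exponent conjugate to $r$, and let $a$ represent $h$ with $\|a\|_{L^{r'}}=B$. Write $a_\pm$ for its positive and negative parts, and put

$$u(\omega)=B^{-1}\big(a_+(\omega)+a_-(\omega^*)+B-\|a\|_{L^1}\big).$$

Then $u\ge0$, $\mathbb Eu=1$, $\|u\|_{L^{r'}}\le3$ and $h=B\,\mathbb E[u\psi]$. Since $1/p=(1-r/q)+(r/q)/r'$, Hölder's inequality gives $\|u\|_{L^p}\le3^{r/q}$.

Consider the function

$$G=\mathbb E[u\,e^{i\theta\psi}]=\cos\theta+i\,\frac{\sin\theta}{B}\,h .$$

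It is represented by $a_1(\theta',\omega)=\theta^{-1}\mathbf 1\{\theta'=\theta\}u(\omega)$. Hence

$$[G]_{j,q}\le(2/\theta)^{1/q}\,3^{r/q}\le e^{3r/q}\le e^{\theta^2}.$$

With $\lambda=B/\sin\theta$ we have $e^{ih}=e^{-\lambda\cos\theta}e^{\lambda G}$, and so

$$[e^{ih}]_{j,q}\le\exp\Big(B\,\frac{e^{\theta^2}-\cos\theta}{\sin\theta}\Big).$$

For $\theta\le1/2$ the numerator of the fraction is at most $1.7\theta^2$ and its denominator is at least $0.95\theta$. $\square$

### 3.3 Proof of Theorem 3.1

Let $B\ge3L$ be a number to be chosen below. Let $\theta$ be the largest element of $\Theta$ with $\theta\le\alpha/(4B)$, and put

$$r_0=2+\log(2/\theta),\qquad r_{j+1}=3r_j/\theta^2 .$$

We show by induction that $\|h\|_{j,r_j}\le B$ for all $h\in\mathcal N_{j,\sigma,L}$. For $j=0$ this is (4).

Suppose that it holds for $j$, and write $[\cdot]$ for $[\cdot]_{j,r_{j+1}}$. Lemma 3.4, applied to $\xi h$, gives $[e^{i\xi h}]\le e^{\alpha|\xi|/2}$ for every real $\xi$. We also have $e^{i\xi h}-1=i\xi h\int_0^1e^{it\xi h}dt$ and $[h]\le5B$. Therefore

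$$[e^{i\xi h}-1]\le\min(2,\,5B|\xi|)\,e^{\alpha|\xi|/2}.$$

Integrating (1) yields

$$\sigma(h)=\sigma(0)+\int\frac{e^{i\xi h}-1}{i\xi}\,v(\xi)\,d\xi .$$

It follows that

$$[\sigma(h)]\le|\sigma(0)|+K\int\min(2/|\xi|,\,5B)\,e^{-\alpha|\xi|/2}d\xi\le C_1\log B,$$

where $C_1\ge1$ depends only on $\sigma$.

By the $\ell_1$ bound and Lemma 3.3, every $f\in\mathcal N_{j+1,\sigma,L}$ now satisfies $\|f\|_{j+1,r_{j+1}}\le3C_1L\log B$. This is at most $B$ if $B=C_2L\log L$ and $C_2$ is large enough in terms of $C_1$. That completes the induction.

Finally, $q=r_k=r_0(3/\theta^2)^k$ obeys the stated bound. $\square$

### 3.4 Extension to the rectifier: proof of Theorem 3.2

The Fourier transform of an admissible activation may decay slowly. We therefore split a network into levels of resolution and give each level its own angle.

Put $J=\lceil\log_2(3k/\epsilon)\rceil$. For $l\ge0$ let

$$\sigma^{(l)}(z)=\int_{|\xi|\le2^l}e^{i\xi z}\nu(d\xi).$$

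This function is real, because $\nu(-A)=\overline{\nu(A)}$ when $\sigma$ is real. By (2) it differs from $\sigma$ by at most $2\cdot2^{-l}$.

For $h\in\mathcal M_j$, fix a network computing $h$, and let $h^{(l)}$ be the result of replacing every activation $\sigma$ by $\sigma^{(l)}$. Since the original activations are 1-Lipschitz, induction on $j$ gives

$$\|h-h^{(l)}\|_\infty\le2j\,2^{-l}. \tag{5}$$

Set $\Delta_0h=h^{(0)}$, and $\Delta_lh=h^{(l)}-h^{(l-1)}$ for $l\ge1$.

Let $b_j=3(100J)^j$, and let $\kappa_j$ be the largest element of $\Theta$ with $4Jb_j\kappa_j\le1$. Put

$$c_0=2+\log(2^{J+1}/\kappa_k),\qquad c_{j+1}=3c_j/\kappa_j^2 .$$

For $j\le k$, both $b_j$ and $c_j$ are at most $\Lambda$.

**Lemma 3.5.** *Let $j\le k$, $h\in\mathcal M_j$ and $0\le l\le J$. Then*

$$\|\Delta_lh\|_{j,\,c_j4^l}\le b_j2^{-l}. \tag{6}$$

*Moreover, for every real $\xi$ and all $t_0,\dots,t_l\in[0,1]$,*

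$$\Big[\exp\Big(i\xi\sum_{m\le l}t_m\Delta_mh\Big)\Big]_{j,\,c_{j+1}4^l}\le\exp(|\xi|2^{-l}). \tag{7}$$

*Proof.* We first show that (6) implies (7) at the same depth. Apply Lemma 3.4 to $\xi t_m\Delta_mh$ with

$$\theta=\kappa_j2^{m-l},\qquad r=c_j4^m,\qquad q=3r/\theta^2=c_{j+1}4^l .$$

The choice of $c_0$ ensures that $r\ge\log(2/\theta)$. Each of the $l+1\le2J$ factors then has norm at most $\exp(2\kappa_jb_j|\xi|2^{-l})$. Multiplying these bounds gives (7).

We now prove (6) by induction on $j$. For $j=0$ we have $\Delta_0h=h$ and $\Delta_lh=0$ for $l\ge1$, so (4) applies.

For the step, consider a node $\sigma(h)$ with $h\in\mathcal M_j$, and use the norm $[\cdot]_{j,c_{j+1}4^l}$. For $l=0$, (7) gives $[\sigma^{(0)}(h^{(0)})]\le e$. For $l\ge1$ we write

$$
\begin{aligned}
\sigma^{(l)}(h^{(l)})-\sigma^{(l-1)}(h^{(l-1)})
={}&\int_{2^{l-1}<|\xi|\le2^l}e^{i\xi h^{(l)}}\nu(d\xi)\\
&+\Delta_lh\int_{|\xi|\le2^{l-1}}i\xi\int_0^1e^{i\xi(h^{(l-1)}+t\Delta_lh)}dt\,\nu(d\xi).
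\end{aligned}
$$

By (7), all the exponentials here have norm at most $e$. By (2), the first range of integration has mass at most $4\cdot2^{-l}$, and

$$\int_{|\xi|\le2^{l-1}}|\xi|\,|\nu|(d\xi)\le\int_0^{2^{l-1}}\min(1,2/u)\,du\le2J .$$

Since $[\Delta_lh]\le5b_j2^{-l}$, the difference has norm at most

$$e(4+10Jb_j)2^{-l}\le33Jb_j2^{-l}.$$

We sum over the nodes using the $\ell_1$ bound. The additive constant only enters for $l=0$. Lemma 3.3 then gives (6) at depth $j+1$. $\square$

Part (i) of Theorem 3.2 follows from (5) and (6), by taking $f_l=\Delta_lf$, $B_l=b_k2^{-l}$ and $q_l=c_k4^l$ for $0\le l\le J$.

For part (ii) we use Lemma 3.5 only up to a level $l_0$. The finer levels are handled by Taylor polynomials.

**Lemma 3.6.** *Fix $0\le l_0\le J$ and put $q=c_k4^{l_0}$. Let $A_0=J+4+\log(2b_k)$ and $A_{j+1}=103kJ^2A_j$. For $j\le k$ and $h\in\mathcal M_j$ there are real functions $h_l$, $l_0\le l\le J$, such that $h_{l_0}=h^{(l_0)}$ and*

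$$\|h-h_l\|_\infty\le3j\,2^{-l},\qquad \|h_l\|_{j,q}\le\exp(A_j2^{l-l_0}).$$

*Proof.* The case $l=l_0$ follows from (5) and (6), since $\|h^{(l_0)}\|_{j,q}\le2b_j$. For $j=0$ take $h_l=h$.

Suppose that the lemma holds for some $j<k$. Let $l>l_0$, consider a node $\sigma(h)$ with $h\in\mathcal M_j$, and write $[\cdot]$ for $[\cdot]_{j,q}$. For $l_0<m\le l$ put $D_m=h_m-h_{m-1}$. If $|\xi|\le2^l$, then

$$\|\xi D_m\|_\infty\le9k\,2^{l-m},\qquad [\xi D_m]\le10\cdot2^Je^{A_j2^{m-l_0}}\le e^{2A_j2^{m-l_0}-1}.$$

Let $n_m=50kJ\,2^{l-m}$ and $P_m(z)=\sum_{n<n_m}(iz)^n/n!$. For real $z$, the error $|P_m(z)-e^{iz}|$ is at most $(e|z|/n_m)^{n_m}$. Hence $P_m(\xi D_m)$ is uniformly within $2^{-50J}$ of $e^{i\xi D_m}$. Its norm satisfies

$$[P_m(\xi D_m)]\le e\max(1,[\xi D_m])^{n_m}\le\exp(100kJA_j2^{l-l_0}).$$

Define

$$S=\int_{|\xi|\le2^l}e^{i\xi h_{l_0}}\prod_{l_0<m\le l}P_m(\xi D_m)\,\nu(d\xi).$$

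The function $S$ is real, by the symmetry of $\nu$. It differs from $\sigma^{(l)}(h_l)$ by at most $(1+2^{-50J})^J-1\le2^{-l}$. Therefore

$$\|\sigma(h)-S\|_\infty\le(3j+2+1)2^{-l}.$$

By (7), the first factor of the integrand has norm at most $\exp(2^{l-l_0})$. So

$$[S]\le\exp(101kJ^2A_j2^{l-l_0}).$$

To approximate an element of $\mathcal M_{j+1}$, replace each node of its last hidden layer by the corresponding $S$. The $\ell_1$ bound and Lemma 3.3 give both estimates. $\square$

To obtain part (ii), take $l_0=J-\lfloor\log_2s\rfloor$ and $l=J$. The error is at most $3k2^{-J}\le\epsilon$, the norm is at most $e^{A_ks}$, and $q\le4c_k4^J/s^2$. This proves Theorem 3.2. $\square$

## 4 The Random Feature Method for Improper Learning

### 4.1 The algorithm

Fix pairs $(B_1,q_1),\dots,(B_m,q_m)$, with conjugate exponents $p_1,\dots,p_m$, and let

$$\mathcal G=\{f_1+\dots+f_m:\ \|f_l\|_{k,q_l}\le B_l\}.$$

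For $u\in\mathbb R^M$ write $|u|_p=(M^{-1}\sum_t|u_t|^p)^{1/p}$.

The algorithm draws $M$ independent level-$k$ features. It then minimizes the empirical risk, to accuracy $\epsilon$, over the class

$$\mathcal H=\Big\{\frac1M\sum_{t=1}^M(u^1_t+\dots+u^m_t)\,\psi(\omega_t,\cdot):\ |u^l|_{p_l}\le2B_l\Big\}.$$

This is a convex problem in $mM$ variables.

**Proposition 4.1.** *Put $\rho=\max(1,\max_l(mB_l/\epsilon)^{q_l})$ and $M=\lceil2\rho^2\log(4m/\delta)\rceil$. There is an absolute constant $C$ such that, if*

$$N\ge C\Big(\sum_lB_l\sqrt{q_l}\Big)^2\frac{\log(4/\delta)}{\epsilon^2},$$

*then $R(\hat h)\le\inf_{\mathcal G}R+7\epsilon$ with probability at least $1-\delta$. The time is polynomial in $d,k,m,M$ and $N$.*

*Proof.* Fix $f=\sum_lf_l\in\mathcal G$ with $R(f)\le\inf_{\mathcal G}R+\epsilon$, and put $\eta=\epsilon/m$. We treat one component and omit its index from $B,p,q$.

If $B\le\eta$, we approximate the component by zero. Otherwise let $a$ represent it with $\|a\|_{L^p}\le B$, and put

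$$T=B(B/\eta)^{q-1},\qquad \bar a=a\,\mathbf 1\{|a|\le T\}.$$

Then

$$\mathbb E|a-\bar a|\le B^p/T^{p-1}=\eta,\qquad T/\eta=(T/B)^p=(B/\eta)^q\le\rho .$$

Take $u_t=\bar a(\omega_t)$. By Hoeffding's inequality, $|u|_p^p\le2B^p$ except with probability $e^{-2M/\rho^2}$.

Consider the distance between $M^{-1}\sum_tu_t\psi(\omega_t,\cdot)$ and $\mathbb E[\bar a\psi]$, in the $L^1$ norm of the input distribution. Its mean is at most $T/\sqrt M\le\eta$, and changing one feature alters it by at most $2T/M$. By McDiarmid's inequality it is at most $2\eta$, except with probability $e^{-M/(2\rho^2)}$.

Summing over the components, we find that with probability at least $1-\delta/2$ the class $\mathcal H$ contains an $h$ with $R(h)\le R(f)+3\epsilon$.

Now fix the features. Let $e_1,\dots,e_N$ be independent random signs, and put $z_t=N^{-1}\sum_ne_n\psi(\omega_t,x_n)$. Khintchine's inequality gives $\mathbb E|z|_q\le\sqrt{q/N}$. By Hölder's inequality, the Rademacher complexity of $\mathcal H$ is therefore at most $2\sum_lB_l\sqrt{q_l/N}$.

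The functions $\ell(h(x),y)-\ell(0,y)$ are bounded by $2\sum_lB_l$. The contraction and bounded difference inequalities (see [3]) show that, with probability at least $1-\delta/2$, their empirical and true means differ by at most $\epsilon$ for all $h\in\mathcal H$. Then $R(\hat h)\le R(h)+3\epsilon$, which proves the risk bound.

The time bound follows from the ellipsoid method, since $\sum_lB_l/\epsilon\le\rho\le M$. $\square$

The method can also be run with statistical queries. Each coordinate of a subgradient of the risk is, up to the factor $1/M$, the expectation of a function bounded by one. Errors of size $\epsilon/(4\sum_lB_l)$ in these expectations change the inner product with a difference of feasible points by at most $\epsilon$. Projected subgradient descent therefore works at this tolerance, with a number of queries polynomial in $m$ and $M$.

### 4.2 Learning sigmoidal and rectifier networks

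Combining Proposition 4.1 with Theorem 3.1, and rescaling $\epsilon$, gives our main theorem.

**Theorem 4.2.** *Let $\sigma$ be analytic sigmoidal, $k\ge1$ and $L\ge2$. Put $B=CL\log L$ and $q=B^{2k}\log L$, where $C$ depends only on $\sigma$. Under every distribution, $\mathcal N_{k,\sigma,L}$ is learned from*

$$N=O\Big(\frac{B^{2k+2}\log L\,\log(1/\delta)}{\epsilon^2}\Big)$$

*examples, in time $\operatorname{poly}(d,\log(1/\delta))\,(B/\epsilon)^{O(q)}$.*

The order $\epsilon^{-2}$ is optimal even with unlimited computation. Indeed, the class contains the constants $\pm1$, and choosing between them under the absolute loss requires testing the bias of a coin. The dependence on $L$ agrees, up to logarithms and a constant per layer, with the usual Rademacher bound for empirical risk minimization over the networks themselves, which is of order $L^{2k+2}/\epsilon^2$.

In the same way, Theorem 3.2 and (3) give the following.

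**Theorem 4.3.** *Fix $k$. Under every distribution, $\mathcal M_k$ is learned*

*(i) from $\Lambda\epsilon^{-2}\log(1/\delta)$ examples, in time $\operatorname{poly}(d,\log(1/\delta))\exp(\Lambda/\epsilon^2)$;*

*(ii) for every $s\in[1,1/\epsilon]$, from $e^{\Lambda s}\log(1/\delta)$ examples, in time $\operatorname{poly}(d,\log(1/\delta))\exp(\Lambda/(s\epsilon^2))$.*

*The same bounds hold for the rectifier networks $\mathcal N_{k,\sigma_r,L}$, with $\epsilon$ replaced by $\epsilon/L^{k+1}$.*

*Proof.* A uniform error $\epsilon$ changes the risk by at most $\epsilon$. In case (i) we have $\log\rho\le\Lambda/\epsilon^2$. In case (ii),

$$\log\rho\le q\,(\Lambda s+\log(1/\epsilon))\le\Lambda/(s\epsilon^2).$$

Since $s\le1/(s\epsilon^2)$, the sample size is absorbed in the time bound. For the last statement, multiply all radii by $L^{k+1}$. The bounds of Proposition 4.1 depend on the radii only through the ratios $B_l/\epsilon$. $\square$

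**Remark (inputs in the cube).** Suppose instead that $x\in[-1,1]^d$ and that the first layer is also bounded in $\ell_1$, as in [2]. Put $x_0=1$ and use the level-0 features $\pm\operatorname{sign}(x_t-U)$, where the sign, the index $t\in\{0,\dots,d\}$ and $U\in[-1,1]$ are uniform. Then

$$\Big\|\sum_tw_tx_t\Big\|_{0,r}\le(d+1)^{1/r}\|w\|_1 .$$

So (4) holds, with the $\ell_1$ norm, once $r\ge\log(d+1)$. The proofs go through with $r_0$ and $c_0$ increased by $\log(d+1)$. For fixed $k$ and $L$, sigmoidal networks are then learned from $O(\epsilon^{-2}\log(2d))$ examples in time $(2d)^{O(\log(1/\epsilon))}$, at constant $\delta$.

### 4.3 Lower bounds

A statistical query learner [11] with tolerance $\tau$ may ask for $\mathbb E\chi(x,y)$, for any function $|\chi|\le1$, and receives it with an adversarial error of at most $\tau$. Tolerance $\tau$ plays the role of a sample of size about $\tau^{-2}$. We use periodic targets as in [18] and the counting argument of [14].

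**Theorem 4.4.** *There is a $c>0$ such that the following holds for $\epsilon\le c$, $s\ge\log(1/\epsilon)$ and all sufficiently large $d$. Suppose that a learner makes $Q$ queries of tolerance $e^{-s}$ and, under every distribution, attains excess absolute loss at most $\epsilon$ with probability at least $2/3$.*

*(i) For $\mathcal M_k$ and $s\le c/\epsilon$, we have $\log Q\ge c/(s\epsilon^2)$.*

*(ii) For $\mathcal N_{k,\sigma_r,1}$ and $s\le c\epsilon^{-2/3}$, we have $\log Q\ge c/(s\epsilon)^2$.*

*(iii) For $\mathcal N_{1,\sigma,L}$ with the logistic activation, $\epsilon\le1/(16L^2)$ and $s\le cL\log(1/\epsilon)$, we have $\log Q\ge cL^2\log^2(1/\epsilon)/s$.*

*Proof.* We work in a dimension $n\ge64s$, to be chosen below, and assume $d\ge n$. Let $G$ be standard Gaussian in $\mathbb R^n$. Put $x=G/(2\sqrt n)$ if $\|G\|_2\le2\sqrt n$, and $x=0$ otherwise. The second case has probability at most $e^{-n/2}$.

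Two independent uniform unit vectors have inner product larger than $1/2$ in absolute value with probability at most $2e^{-n/8}$. Hence there is a set $W$ of $\lfloor e^{n/16}\rfloor$ unit vectors with $|\langle w,w'\rangle|\le1/2$ for all $w\ne w'$ in $W$.

Put $t=\sqrt{6s}$ and fix a phase $\varphi$. For $w\in W$, let the label $y\in\{-1,1\}$ have conditional mean

$$g_w=\cos(t\langle w,G\rangle+\varphi).$$

Since $\|w\pm w'\|_2^2\ge1$, we have $|\mathbb Eg_wg_{w'}|\le e^{-3s}$ for $w\ne w'$.

Suppose that for every $w$ the class contains a function $f_w$ with

$$|f_w|\le1,\qquad \mathbb E[f_w(x)g_w]\ge3\epsilon. \tag{8}$$

The best risk is then at most $1-3\epsilon$. We show that this forces $Q\ge e^{n/64}$.

Let $|\chi_1|\le1$, and suppose that $m\ge1$ vectors $w$ satisfy $|\mathbb E\chi_1g_w|>e^{-s}$. The Cauchy–Schwarz inequality, applied to a signed sum of these $g_w$, gives $m^2e^{-2s}\le m+m^2e^{-3s}$. Hence $m\le2e^{2s}$.

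Write each query as $\chi_0(x)+y\chi_1(x)$. Let the oracle answer $\mathbb E\chi_0$ whenever this is within tolerance, and the true value otherwise. Fix the learner's randomness and consider the run in which every answer is $\mathbb E\chi_0$. Clip its output to $[-1,1]$, which cannot increase the loss.

For all but $2(Q+1)e^{2s}$ vectors $w$, this is the actual run and its clipped output has correlation at most $e^{-s}\le\epsilon$ with $g_w$. Its risk is then at least $1-\epsilon$, and the learner fails. Averaging over $w$ and the randomness gives $Q+1\ge|W|e^{-2s}/3$. For small $\epsilon$ this implies $Q\ge e^{n/64}$.

It remains to verify (8). Put $Z=\langle w,G\rangle$. In each case below, replacing $\langle w,x\rangle$ by $Z/(2\sqrt n)$ changes the correlation by at most $2e^{-n/4}\le\epsilon$. So it suffices to obtain correlation $4\epsilon$ after this replacement. The stated ranges of $s$ ensure that $n\ge64s$.

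(i) Take $\varphi=0$, $\tau=2t\sqrt n$ and $f_w=\frac12+\cos(\tau\langle w,x\rangle)/(2\tau)$. This function has values in $[0,1]$, so further tent layers leave it unchanged and it lies in $\mathcal M_k$. Since $\mathbb E\cos tZ>0$ and $\mathbb E\cos^2tZ\ge1/2$, the correlation is at least

$$1/(4\tau)\ge1/(20\sqrt{sn}).$$

Choose $n=\lfloor1/(6400s\epsilon^2)\rfloor$.

(ii) Take $\varphi=0$ and $f_w=-\sigma_r(\langle w,x\rangle)$, which can be computed at every depth. Two integrations by parts and the Riemann–Lebesgue lemma give

$$\mathbb E[\sigma_r(Z)\cos tZ]=-\big((2\pi)^{-1/2}+o(1)\big)t^{-2}\qquad(t\to\infty).$$

For small $\epsilon$ the correlation is therefore at least $1/(36s\sqrt n)$. Choose $n=\lfloor(144s\epsilon)^{-2}\rfloor$.

(iii) Take $\varphi=-\pi/2$ and $f_w=\sigma(L\langle w,x\rangle)$, and put $\lambda=L/(2\sqrt n)$. We have

$$\sigma(z)=\frac12+\int_0^\infty\frac{\sin\xi z}{\sinh\pi\xi}\,d\xi,$$

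$$\mathbb E[\sin(\xi\lambda Z)\sin tZ]=\tfrac12\big(e^{-(t-\xi\lambda)^2/2}-e^{-(t+\xi\lambda)^2/2}\big).$$

The last expression is nonnegative for $\xi\ge0$, and it is at least $1/4$ when $\xi\lambda\in[t-1,t]$. The correlation is thus at least

$$\frac{\sqrt n}{L}\,e^{-2\pi t\sqrt n/L}.$$

For $n=\lfloor L^2\log^2(1/\epsilon)/(96\pi^2s)\rfloor$ this is at least $\sqrt\epsilon/L\ge4\epsilon$. $\square$

Part (i) matches Theorem 4.3(ii) up to the factor $\Lambda$. Part (ii) shows that, for the rectifier itself, the exponent $\epsilon^{-2}$ in Theorem 4.3(i) is optimal at inverse polynomial tolerance. Part (iii) with $s=2\log(1/\epsilon)$ gives $Q\ge\epsilon^{-cL^2/2}$. For one hidden layer, the degree $O(L^2\log^3L)$ in Theorem 4.2 is therefore optimal up to logarithms in this model.

The same example shows why we had to leave the Hilbert space.

**Corollary 4.5.** *Let $L\ge1/c$ and $\epsilon\le\min(c,1/(16L^2))$, and let $d$ be sufficiently large. Consider a separable RKHS of measurable functions whose kernel satisfies $K(x,x)\le1$. If every logistic network in $\mathcal N_{1,\sigma,L}$ is uniformly within $\epsilon$ of its ball of radius $B$, then $B\ge\epsilon^{1-cL}$.*

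*Proof.* Use case (iii) above with $s=cL\log(1/\epsilon)$, and let $(e_m)$ be an orthonormal basis of the RKHS. By (8), each $g_w$ has correlation at least $2\epsilon$ with some function of norm at most $B$. Hence

$$4\epsilon^2\le B^2\sum_m(\mathbb E\,g_we_m)^2.$$

The Gram matrix of the $g_w$ has norm at most $1+|W|e^{-3s}$, and $\sum_me_m(x)^2\le1$. Summing over $w$ gives

$$4\epsilon^2|W|\le B^2(1+|W|e^{-3s}).$$

Since $|W|\ge e^{3s}$, we obtain $B\ge\epsilon e^s$. $\square$

## 5 Discussion

A single distribution of random features has been shown to serve for all the networks of a given depth considered here. The exponent $p$ determines how the cost of learning is divided between examples and computation. For sigmoidal networks of fixed depth and weight bound, the optimal sample size and polynomial time are attained together, in every dimension. For rectifier networks, depth affects only the logarithmic factors in the exponents.

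Three limitations remain. The degree of the polynomial in Theorem 4.2 grows quickly with $k$ and $L$, so the method is not practical as it stands. The lower bounds on time apply to statistical query learners and not to all algorithms. Finally, the curve in Theorem 4.3 is proved optimal for the class of admissible activations, but for the rectifier alone only at its small-sample end. With unrestricted sample size, the exponent of $1/\epsilon$ in the logarithm of the statistical query complexity of rectifier networks lies between $2/3$ and $1$, and we have not determined it.
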